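# What Can Be Taught Reliably? The Limits of Hierarchical Concept Learning

Claude

*Autonomous unpublished manuscript*

We determine which geometric concepts a teacher can teach, one subconcept per lesson, to a learner that may say "I don't know" but may never be wrong. Rivest and Sloan showed that every boolean circuit can be taught in this way. We prove a converse. Under a mild regularity condition, a class with real parameters can be taught on compact domains if and only if its concepts are boolean circuits over one-dimensional cutoff tests. In particular, no finite list of subconcepts, however chosen, teaches halfplanes. For halfplanes with $n$-bit coefficients, $\ell$ lessons require $\Omega(n^{1/3}/(\ell 2^\ell))$ examples, while $\log_2 n+O(1)$ lessons make polylogarithmically many examples sufficient. The key technique is a Ramsey theorem, with polynomial bounds, for colorings of line–point pairs. The obstruction disappears if the teacher draws the subconcepts at random: every semialgebraic class can then be taught, at infinite precision, to a learner that is still never wrong.

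## 1. INTRODUCTION

Rivest and Sloan [15] asked more of a learner than Valiant [16] had. Its output may abstain on a small fraction of the instances, but it may not misclassify any. An unaided learner can seldom meet this demand [13]. Their remedy was a teacher who splits the target into subconcepts and gives a lesson on each, and they showed that this suffices for all boolean circuits.

Their bound grows with the number of bits in the target. In ordinary learning, counting bits has been superseded by the VC dimension [4], so geometric concepts can be learned from a number of examples independent of precision. It is natural to hope that a good teacher makes the same true of reliable learning. Sometimes one does. The running example of [15] is a tax rule that compares incomes and ages with cutoffs, and such a rule can be taught at any precision even when the cutoffs are unknown.

What else can be taught? The difficulty of the question lies in the teacher's freedom, since any subset of the instance space may serve as a subconcept. In this paper we show that for a broad family of geometric classes the answer is: nothing else.

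### 1.1. *Earlier Work*

Three lines of work bear on the question.

- Without a teacher, reliable learning is governed by the *star number* of Hanneke and Yang [9]; see also [8]. Halfplanes have infinite star number, by an example of Dasgupta [7].

- Kane, Lovett, Moran, and Zhang [12] generalized the star number to the *inference dimension* of a set of additional queries. They showed that comparisons between two examples suffice for halfplanes, and fail for halfspaces in three dimensions. Hopkins, Kane, and Lovett [11] developed the consequences for reliable learning. The lower bounds for halfspaces in [12] concern these particular queries. Ours allows the information attached to an example to be an arbitrary function of the example and the target.

- Atminas [1] proved that a bipartite graph with no large induced matching or co-matching splits into boundedly many pieces with nested neighborhoods. In our terms, a finite class of bounded star number is a patchwork of cutoffs. This is the closest structure theorem we know, and it concerns learning without subconcepts. Boolean combinations of cutoffs are studied in [3], whose incidence bounds show that they cannot express halfplanes. That rules out one kind of teacher, and we must rule out all kinds.

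### 1.2. *Review of the Model*

Let $\mathscr C$ be a class of $\{0,1\}$-valued concepts on a space $X$.

DEFINITION. A *curriculum* with $\ell$ lessons assigns to each $c\in\mathscr C$ subconcepts $y^c_1,\dots,y^c_\ell:X\to\{0,1\}$, with $y^c_\ell=c$.

The learner knows the curriculum, but knows neither the target $c$ nor the distribution $\mathbf P$ on $X$. In lesson $i$ it receives $m$ fresh examples $(x,y_i^c(x))$, with $x$ drawn from $\mathbf P$. It then outputs a function $Q:X\to\{0,1,?\}$. The output is *reliable* if $Q(x)\in\{c(x),?\}$ for every $x\in X$. It is *useful* if $\mathbf P(Q=\,?)\le\varepsilon$.

DEFINITION. The class $\mathscr C$ is *teachable* if for all $\varepsilon,\delta>0$ there are a curriculum, a number $m$, and a learner such that, for all $c$ and $\mathbf P$, the output is always reliable and is useful with probability at least $1-\delta$.

*Discussion of the Definition.* We place no limit on the complexity of the subconcepts or on running time. This strengthens our lower bounds, and our upper bounds concern only the numbers of lessons and examples. The lower bounds use finite sets and so need no measurability assumptions. For the upper bounds we make the usual ones.

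### 1.3. *Our Results*

DEFINITION. We call $\mathscr C$ a *cutoff class* if there are fixed features $\phi_1,\dots,\phi_r:X\to\mathbf R$ such that every concept is a boolean function of tests $\phi_1(x)>\tau_1,\dots,\phi_r(x)>\tau_r$. The cutoffs $\tau_i$ and the boolean function may depend on the concept.

Theorem 1 gives the lower bound for halfplanes. Theorem 2 deduces that a regular class is teachable on compact domains exactly when it is a cutoff class on them. Thus axis-parallel boxes can be taught, while halfspaces, balls, and polytopes in two or more dimensions cannot. Theorem 3 shows that the number of lessons forced by Theorem 1 is right up to a constant factor. Theorem 4 shows that random curricula teach every semialgebraic class.

## 2. WHY HALFPLANES CANNOT BE TAUGHT: SKETCH

### 2.1. *Notation*

Call $\chi(c,x)=(y_1^c(x),\dots,y_\ell^c(x))$ the *color* of the pair $(c,x)$. There are $k=2^\ell$ colors.

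DEFINITION. A *star of size $s$ centered at $c_0$* consists of instances $x_1,\dots,x_s$ and concepts $c_1,\dots,c_s$ with
$$c_i(x_i)\ne c_0(x_i),\qquad \chi(c_i,x_j)=\chi(c_0,x_j)\quad\text{for all } j\ne i .$$

The next two lemmas adapt standard arguments [9, 12] to lessons.

LEMMA 1. *If a curriculum has a star of size $s\ge2$, then learning with $\varepsilon=\delta=1/8$ takes at least $s/2$ examples in all. This holds even if every example carries all $\ell$ labels, and the output need only be reliable and useful with probability $1-\delta$.*

*Proof.* Let the target be $c_0$, let $\mathbf P$ be uniform on the star, and suppose $M$ examples are drawn. Given that $x_i$ is not drawn, the data are distributed as for target $c_i$ and the uniform distribution on the other points. Hence $\Pr[Q(x_i)=c_0(x_i)]\le M/s+\delta$. Averaging over $i$ gives $(1-\varepsilon)(1-\delta)\le M/s+\delta$. ∎

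The *version space learner* answers on $x$ exactly when all concepts consistent with all the lessons agree on $x$. It is always reliable.

LEMMA 2. *Suppose each class $\{y_i^c:c\in\mathscr C\}$ has VC dimension at most $V$, where $V\ge1$. Fix $c$, $\mathbf P$, and $q\ge2$. Let $\sigma$ be the expected size of the largest star centered at $c$ among $q+1$ random instances. With $m=O(\ell qV\log(\ell q/\delta))$, the version space learner abstains on weight at most $2\sigma/q$, with probability at least $1-\delta$.*

*Proof.* Call $x$ *undecided* given $S$ if some $c'$ has the same colors as $c$ on $S$ but $c'(x)\ne c(x)$. Among $q+1$ instances, those that are undecided given the rest form a star. By symmetry, a random $x$ is undecided given $q$ other random instances with probability at most $\sigma/q$.

By [4], $O((V\log(1/\gamma)+\log(1/\delta'))/\gamma)$ examples ensure, with probability $1-\delta'$, that every consistent hypothesis has error at most $\gamma$. Apply this to each lesson with $\gamma=1/(2\ell q)$ and $\delta'=\delta/\ell$. Then every surviving $c'$ differs in color from $c$ on weight at most $1/(2q)$, so it matches $c$ on $q$ fresh instances with probability at least $1/2$. Thus each $x$ on which the learner abstains is undecided, given those fresh instances, with probability at least $1/2$. ∎

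### 2.2. *An Easy but Insufficient Argument*

If $\ell=1$, points on a circle form a star, because a line can cut off any one of them [7]. A teacher defeats this example at once, since on a circle a halfplane is described by two cutoffs on the angle.

No better example can be fixed in advance. By Theorem 4, for any random choice of target and distribution, some short curriculum succeeds with high probability. We must find the star inside whatever coloring the teacher has chosen.

### 2.3. *High Level View of the Proof*

Write a line as $h=(a,u)$, with slope $a$ and intercept $u$, and a point as $p=(t,z)$. Their *gap* is $g(h,p)=z-at-u$. The halfplane above $h$ contains $p$ when the gap is positive. For any two lines and two points,
$$g(h,p)+g(h_0,p_0)-g(h,p_0)-g(h_0,p)=-(a-a_0)(t-t_0).\tag{1}$$

We maintain a set $A$ of lines and a set $B$ of points with many near-incidences. In each round we find a line $h_0\in A$, a point $p_0\in B$ below it, and a color $b$. We keep only lines that pass below $p_0$ and have color $b$ with it, and only points that lie above $h_0$ and have color $b$ with it. As in the usual proof of Ramsey's theorem, rounds that use the same color yield a star.

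*A Key Technique.* The surviving lines and points must again have many near-incidences. To arrange this, we restrict slopes to an interval $J$ and abscissas to an interval $I$. By (1), the scale of the gaps depends only on the product $|I||J|$. We may therefore trade the length of $I$ against that of $J$ while looking at the same set of colored pairs. An entropy argument finds a trade at which both slopes and abscissas are evenly spread. A Fourier estimate then converts even spread into incidences.

Choosing a scale by entropy is a familiar idea [10], as is comparing incidence counts at two scales (see [6]).

## 3. DETAILED PROOF OF THE CHARACTERIZATION

Let $\mathscr H_n$ be the class of halfplanes $w_1t+w_2z+w_0>0$, where the coefficients and the coordinates of the instances are integers of absolute value less than $2^n$.

THEOREM 1. *There is an absolute constant $C$ such that, if $n\ge C\ell^2(2^\ell s)^3$, every curriculum for $\mathscr H_n$ with $\ell$ lessons has a star of size $s$. Hence teaching $\mathscr H_n$ in $\ell$ lessons takes $\Omega(n^{1/3}/(\ell2^\ell))$ examples, and real halfplanes are not teachable.*

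Before proving the theorem we need an estimate for counting incidences.

### 3.1. *Counting Near-Incidences*

We write $|\cdot|$ for Lebesgue measure, and fix $\theta=1/100$ and $\eta=2^{-15}$. Put
$$\Lambda_w(A,B)=\iiint 1_A(a,u)\,1_B(t,at+u+w)\,da\,du\,dt .$$
The pairs in $A\times B$ with gap in $[w_1,w_2]$ have measure $\int_{w_1}^{w_2}\Lambda_w\,dw$.

DEFINITION. A pair of bounded Borel sets $A,B\subseteq[0,1)\times\mathbf R$ is *$\alpha$-rich* if $|A|,|B|\ge\alpha$ and $\Lambda_w(A,B)\ge|A||B|/4$ for all $w\in[0,\theta]$.

Given an integer $W$ and $f\in L^2([0,1)\times\mathbf R)$, let $\bar f$ be $f$ averaged in its first variable over each interval $[i/W,(i+1)/W)$.

LEMMA 3. *Fix $a_0,t_0\in[0,1]$ and $y\in\mathbf R$, and let*
$$T(f_1,f_2)=\iiint f_1(a,v)\,f_2\bigl(t,\;y-v+(a-a_0)(t-t_0)\bigr)\,dv\,da\,dt .$$
*Then $|T(f_1,f_2)-T(\bar f_1,\bar f_2)|\le 13\,W^{-1/3}\|f_1\|_2\|f_2\|_2$.*

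*Proof.* Taking Fourier transforms in the second variable gives
$$T(f_1,f_2)=\int e^{2\pi i\xi y}\iint \hat f_1(a,\xi)\hat f_2(t,\xi)K_\xi(a,t)\,da\,dt\,d\xi,$$
where $K_\xi(a,t)=e^{2\pi i\xi(a-a_0)(t-t_0)}$. The formula for $T(\bar f_1,\bar f_2)$ is the same, with $K_\xi$ replaced by its average $\bar K_\xi$ over squares of side $1/W$.

Regard these kernels as operators on $L^2[0,1)$. Pointwise, $|K_\xi-\bar K_\xi|\le4\pi|\xi|/W$, and this also bounds the norm of the difference. By Plancherel's theorem $K_\xi$ has norm at most $|\xi|^{-1/2}$. So does $\bar K_\xi$, since averaging is a contraction. Use the first bound for $|\xi|\le W^{2/3}$ and the second otherwise. For every $\xi$, the difference then has norm at most $13W^{-1/3}$. Cauchy–Schwarz in $\xi$ and Plancherel's theorem finish the proof. ∎

### 3.2. *One Round*

Let $I$ and $J$ be intervals with left endpoints $t_*$ and $a_*$, and let $\rho=|I||J|$. The *magnification* of $I\times J$ is the change of coordinates
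$$t=t_*+|I|t',\quad z=a_*(t-t_*)+\rho z',\qquad a=a_*+|J|a',\quad u+at_*=\rho u' .$$
It satisfies $z-at-u=\rho(z'-a't'-u')$. Thus it divides gaps by $\rho$, measures of sets of lines by $\rho|J|$, and measures of sets of points by $\rho|I|$.

LEMMA 4. *Let the line–point pairs be given a Borel coloring with $k$ colors, and let $(A,B)$ be $\alpha$-rich, where $0<\alpha\le1$. Put $\alpha'=\theta\eta\alpha/(4k)$. There are $h_0\in A$, $p_0\in B$, a color $b$, sets $A'\subseteq A$ and $B'\subseteq B$, and a magnification with $\log(1/\rho)=O(\log^2(4k/\alpha))$ such that, in the new coordinates:*

1. *$g(h_0,p_0)\le-\theta$;*
2. *for all $h\in A'$ and $p\in B'$, the pairs $(h,p_0)$ and $(h_0,p)$ have color $b$ and gap in $[\theta,2\theta]$;*
3. *$(A',B')$ is $\alpha'$-rich.*

*Proof.* Let $W$ be the least multiple of 8 that is at least $(130/\alpha')^3$. Put
$$L=\lceil4\eta^{-4}\ln(4k/\alpha)\rceil,\qquad \rho=W^{-(L-1)} .$$
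Among the pairs in $A\times B$ with gap in $[\theta\rho,2\theta\rho]$, let $E$ be the set of those having the most frequent color $b$. By richness,
$$|E|\ge\theta\rho|A||B|/(4k).\tag{2}$$

*Step 1: choosing the scale.* Let $(h,p)$ be uniform in $E$, and let $v$ be its gap. The variables $(p,v,a)$ determine the pair, with Jacobian 1. Given $(p,v)$, the slope $a$ is uniform on a subset of $[0,1)$ of some measure $\mu$. Its relative entropy with respect to the uniform distribution on $[0,1)$ is then $\ln(1/\mu)$. By Jensen's inequality and (2),
$$\mathrm E\ln(1/\mu)\le\ln \mathrm E(1/\mu)\le\ln\frac{\theta\rho|B|}{|E|}\le\ln(4k/\alpha).$$

Write $a$ in base $W$. Let $D_l$ be the expected relative entropy, with respect to uniform, of its $l$th digit given $p$, $v$, and the earlier digits. The chain rule gives $\sum_{l\le L}D_l\le\ln(4k/\alpha)$. Define $D'_l$ likewise for the $l$th digit of $t$, given $h$, $v$, and the earlier digits of $t$. These satisfy the same bound. So we can fix $l\le L$ with
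$$D_l+D'_{L+1-l}\le\eta^4/2 .$$

Let $J$ be the interval specified by the first $l-1$ digits of $a$, and $I$ the interval specified by the first $L-l$ digits of $t$. Then $|I||J|=\rho$. Call digit $l$ of $a$ and digit $L+1-l$ of $t$ the *next digits*. Put
$$A(p,J)=\{h:(h,p)\in E,\ a\in J\},\qquad B(h,I)=\{p:(h,p)\in E,\ t\in I\}.$$

Given $(p,J)$, the line $h$ is uniform in $A(p,J)$. Define the *bias* of this set to be the $L^1$ distance from uniform of the next digit of $a$ given $(p,J,v)$, averaged over $v$. By Pinsker's inequality and Jensen's inequality, the expected bias is at most $\eta^2$.

Call $A(p,J)$ *good* if its bias is at most $\eta$ and its measure is at least $\alpha'\rho|J|$. The first condition fails with probability at most $\eta$. By (2), the second fails with probability at most $\alpha'\rho|B|/|E|\le\eta$. The same definitions and bounds apply to $B(h,I)$, with $|I|$ in place of $|J|$.

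*Step 2: choosing $h_0$ and $p_0$.* Draw $(h_1,p_1)$ uniformly from $E$, which determines $I$ and $J$. Then independently draw $h_0$ uniformly from $A(p_1,J)$ and $p_0$ uniformly from $B(h_1,I)$. Each of $(h_0,p_1)$ and $(h_1,p_0)$ is uniform in $E$. Hence the sets
$$A'=A(p_0,J),\qquad B'=B(h_0,I)$$
are both good except with probability $4\eta$.

Reveal the next digits of $t_1,a_1,a_0,t_0$, in that order. By Step 1 and convexity of the $L^1$ distance, each is on average within $\eta^2$ of uniform given the previous ones. Their joint law is therefore within $4\eta^2$ of uniform.

Magnify $I\times J$, and use the new coordinates from now on. Since 8 divides $W$, the event
$$a_0,t_0\in[0,\tfrac18),\qquad a_1,t_1\in[\tfrac38,\tfrac12)\tag{3}$$
depends only on the four next digits. Its probability is at least $2^{-12}-4\eta^2>4\eta$. Fix an outcome in which (3) holds and both $A'$ and $B'$ are good.

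Conclusion 2 now holds, and $|A'|,|B'|\ge\alpha'$. Put $G=-g(h_0,p_0)$. By (1) and (3),
$$G=(a_1-a_0)(t_1-t_0)+g(h_1,p_1)-g(h_1,p_0)-g(h_0,p_1)\in[\tfrac1{16}-3\theta,\tfrac14].$$
This gives conclusion 1.

*Step 3: richness.* Describe a line by $(a,v)$, where $v=g(h,p_0)$, and a point by $(t,v')$, where $v'=g(h_0,p)$. Both descriptions preserve measure. Let $f_1(a,v)$ and $f_2(t,v')$ be the indicators of $A'$ and $B'$. They vanish unless the second argument lies in $[\theta,2\theta]$. Let $m_1(v)$ and $m_2(v')$ be their integrals over the first argument. The bounds on the bias say that
$$\iint|\bar f_1-m_1|\le\eta|A'|,\qquad\iint|\bar f_2-m_2|\le\eta|B'|.\tag{4}$$

Fix $w\in[0,\theta]$. By (1), a line and a point have gap $w$ exactly when
$$(a-a_0)(t-t_0)=G+v+v'-w.\tag{5}$$
Thus $\Lambda_w(A',B')=T(f_1,f_2)$, with $y=w-G$ in Lemma 3.

For $v,v'\in[\theta,2\theta]$, the right side of (5) lies in $[0.0425,0.29]$. If $a-a_0\in[\frac12,\frac34]$, the solution $t$ of (5) has $t-t_0\in[\frac1{18},\frac35]$. So both $a$ and $t$ lie in $[0,1)$. Restricting to these slopes and changing variables from $t$ to $v'$ gives
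$$T(\bar f_1,\bar f_2)\ge\int_\theta^{2\theta}\!\!\int_\theta^{2\theta}\!\!\int_{a_0+1/2}^{a_0+3/4}\bar f_1(a,v)\,\bar f_2(t,v')\,\frac{da}{a-a_0}\,dv\,dv' .$$

Since all four quantities are nonnegative,
$$\bar f_1\bar f_2\ge m_1m_2-|\bar f_1-m_1|\,m_2-m_1\,|\bar f_2-m_2| .$$
The first term integrates to $\ln(3/2)|A'||B'|$. By (4), the second integrates to at most $2\eta|A'||B'|$. For the third, fix $v$ and $v'$ and note that (5) gives $|da|/(a-a_0)=|dt|/(t-t_0)\le18\,|dt|$. So it integrates to at most $18\eta|A'||B'|$. Altogether $T(\bar f_1,\bar f_2)\ge0.4\,|A'||B'|$.

By Lemma 3 and the choice of $W$, removing the bars changes $T$ by at most $\frac{\alpha'}{10}\sqrt{|A'||B'|}\le0.1\,|A'||B'|$. This proves conclusion 3. ∎

### 3.3. *Building the Star*

*Proof of Theorem 1.* Let $N=2^{\lfloor n/2\rfloor-1}$, $A=[0,1)\times[0,1]$, and $B=[0,1)\times[0,3]$. For $w\in[0,\theta]$ we have $\Lambda_w(A,B)=1=|A||B|/3$, so $(A,B)$ is 1-rich.

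Round $p\in B$ to the instance $(\tilde t,\tilde z)=(\lfloor Nt\rfloor,\lfloor Nz\rfloor)$. Round $h\in A$ to the concept
$$N\tilde z-\lfloor Na\rfloor\tilde t-\lfloor N^2u\rfloor>0$$
of $\mathscr H_n$. The left side is within $4N$ of $N^2g(h,p)$. Give $(h,p)$ the color of the rounded pair. This coloring is Borel, whatever the curriculum.

Apply Lemma 4 for $r=ks+1$ successive rounds, obtaining $h_i$, $p_i$, and $b_i$ in round $i$. In every round $\log(4k/\alpha)=O(r\ell)$. So the product $\gamma$ of $\theta$ and all the factors $\rho$ satisfies $\log(1/\gamma)=O(r^3\ell^2)$. If $C$ is large enough, then $\gamma>4/N$.

In the original coordinates, $g(h_i,p_i)\le-\gamma$. For $i<j$, both $(h_i,p_j)$ and $(h_j,p_i)$ have color $b_i$ and gap at least $\gamma$. Rounding preserves the signs of all these gaps.

Choose $s$ indices $i<r$ with a common color $b_i$. Their rounded points and lines form a star centered at the rounding of $h_r$. The remaining claims follow from Lemma 1. ∎

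*Remark.* On the points of a star, even an active learner must ask about every point before it can be sure of all the labels. So no finite set of yes/no questions about single examples can replace the two-example comparisons used for halfplanes in [12].

### 3.4. *From Halfplanes to Other Classes*

DEFINITION. Let the instances $x$ and the parameters $c$ range over open subsets of Euclidean spaces. The class is *regular* if $c(x)$ is a fixed boolean function of finitely many tests $F_i(c,x)>0$, where:

- each $F_i$ is real analytic;
- at each pair $(c,x)$, the $F_i$ that vanish have linearly independent gradients, and each of them has $\nabla_xF_i\ne0$ and $\nabla_cF_i\ne0$.

Halfspaces, balls, boxes, and polytopes with a given number of facets are all regular in their usual parameters.

A *boundary pair* is a pair $(c,x)$ at which exactly one function $F$ vanishes, and the label changes with the sign of $F$. Near such a pair, write $x=(t,z)$ and $c=(a,u)$, with $z$ and $u$ scalar, so that $F=0$ is a graph $z=\psi(t,a,u)$ with $\psi_u\ne0$.

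The pair is *twisted* if some derivative $\partial_{t_i}(\psi_{a_j}/\psi_u)$ is nonzero there. Equivalently, the direction of $\nabla_cF$ changes to first order as $x$ moves along the boundary of $c$. In particular, the condition does not depend on the coordinates. In the plane it is the rotational curvature condition of Phong and Stein [14].

THEOREM 2. *For a regular class, the following are equivalent.*

(a) *Every restriction to compact sets of parameters and instances is teachable.*

(b) *Every such restriction is a cutoff class.*

(c) *No boundary pair is twisted.*

*Proof.* (b) ⇒ (a). Teach the $r$ cutoff tests, and then the target. All these lessons have finite VC dimension. In a star, at most $2r$ points are strictly closest to one of the center's cutoffs on their own side of it. At any other point $x_i$, the remaining points force the tests of $c_i$ to agree with those of the center. No other point of the star can have the same test results as such an $x_i$, since its label would then force $c_i(x_i)$. So stars have size at most $2r+2^r$, and Lemma 2 applies.

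(a) ⇒ (c). Suppose some pair is twisted, and move it to the origin. Freeze all coordinates except $t=t_i$, $z$, $a=a_j$, and $u$. Take $\psi(0,a,u)$ as a new coordinate in place of $u$. Then $\psi(0,a,u)=u$, and twisting means that $\beta=\psi_{at}(0)\neq0$. Taylor's theorem gives
$$\psi(t,a,u)=\psi(t,0,0)+u+\beta at+O\bigl(|t|(|u|+a^2+|at|)\bigr).$$

For small $\rho$, send the planar point $p=(t,z)$ to the instance $(\rho t,\ \psi(\rho t,0,0)+\rho^2z)$. Send the line $h=(a,u)$ to the parameter $(\rho a/\beta,\ \rho^2u)$. At the image pair, $z-\psi$ equals $\rho^2g(h,p)+O(\rho^3)$.

For each $n$, the proof of Theorem 1 uses finitely many rounded points and upper halfplanes. Raise their lines slightly, so that no label changes and no point lies on a line. For small $\rho$, this configuration embeds in a fixed compact neighborhood of the twisted pair, with all labels preserved or all complemented. Every curriculum for that neighborhood therefore has stars of every size. By Lemma 1, (a) fails.

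(c) ⇒ (b). Fix any pair $(c_0,x_0)$. Near it, the label is a boolean function of the tests whose $F_i$ vanish there. Let $F$ be one on which this function depends. The gradients are independent, so the vanishing $F_i$ form part of a coordinate system. Hence every neighborhood of $(c_0,x_0)$ contains a nonempty open piece of the surface $F=0$ consisting of boundary pairs.

Write this surface as $z=\psi(t,a,u)$ over a small box, choosing $u$ so that $\psi(t_0,a,u)=u$, where $x_0=(t_0,z_0)$. By (c), the $t$-derivatives of $\psi_{a_j}/\psi_u$ vanish on an open set. By analyticity they vanish on the whole box. The ratios themselves vanish at $t=t_0$, so $\psi$ does not depend on $a$.

Solving $z=\psi(t,u)$ for $u$ gives $u=\phi(x)$. Thus, near $(c_0,x_0)$, the test $F>0$ is either $\phi(x)>u$ or $-\phi(x)>-u$.

Cover the given compact set of pairs by finitely many product neighborhoods $U_j\times V_j$ of this kind. Take as features all the functions $\phi$, extended by zero, together with the indicators of the sets $V_j$. For each $c$, the sets $V_j$ with $c\in U_j$ cover the instances. So $c$ is a boolean function of cutoff tests on these features. ∎

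*Remark.* The uniform version of the equivalence fails for unstructured classes. There are $N$ points and $N$ axis-parallel boxes in $\mathbf R^3$ with $\Omega(N(\log N/\log\log N)^2)$ incidences, in which no two boxes share two points (Chazelle; see [5]). For each box, choose any subset of its points as a concept, and teach the six faces followed by the concept. A star has at most two points inside the center's box and six outside it, and every lesson has VC dimension at most 2. So these classes are teachable with bounds independent of $N$. But $r$ features give only $2^{O_r(N\log N)}$ cutoff classes of this size, too few to include them all.

## 4. PRECISION AND CHANCE

Theorem 1 leaves the teacher two ways out: lengthen the curriculum as the precision grows, or choose it at random. In both, the subconcepts describe the order of magnitude of a linear form.

### 4.1. *Orders of Magnitude*

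For $w,x\in\mathbf R^d$, call $x$ *null* for $w$ if $\langle w,x\rangle=0$. Put
$$\lambda=1+\frac{2^{-d-2}}{d+1},\qquad e(w,x)=\lfloor\log_\lambda|\langle w,x\rangle|\rfloor,$$
with $e(w,x)=0$ for null $x$. Signs take the three values $-,0,+$.

LEMMA 5. *For each $d$ there is $s_0$ with the following property. Suppose that, for $i,j\le s$, the numbers $\langle w_i,x_j\rangle$ and $\langle w,x_j\rangle$ have the same sign exactly when $i\neq j$. Suppose also that, for each $i$, the difference $e(w_i,x_j)-e(w,x_j)$ takes at most $d$ values over the nonnull $x_j$ with $j\ne i$. Then $s\le s_0$.*

*Proof.* The points that are null for $w$ are linearly independent, as the $w_i$ show, so there are at most $d$ of them. Discard them.

The matrix $M_{ij}=\langle w_i,x_j\rangle/\langle w,x_j\rangle$ has rank at most $d$ and nonpositive diagonal. The other entries of each row lie in $d$ intervals of the form $(\mu/\lambda,\mu\lambda)$, with $\mu>0$. Number the intervals of each row. Color the pair $i<j$ by the numbers of the intervals that contain $M_{ij}$ and $M_{ji}$.

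If $s$ is large, Ramsey's theorem gives $2d+4$ indices whose pairs all have one color. On these indices, row $i$ has one center $\mu_i$ to the left of the diagonal and one center $\mu_i'$ to the right. Reversing the order if necessary, keep $d+2$ indices with $\mu_i\ge\mu_i'$.

The matrix $(1-M_{ij}/\mu_i)$ has rank at most $d+1$. It equals $U+Z$, where $U$ is upper triangular, with diagonal entries at least 1 and other entries in $[0,1]$, and $Z$ has zero diagonal and entries of absolute value at most $\lambda-1$. Back substitution gives $\|U^{-1}\|_\infty\le2^{d+1}$, while $\|Z\|_\infty\le2^{-d-2}$. So $U+Z$ has rank $d+2$, a contradiction. ∎

### 4.2. *Bounded Precision*

THEOREM 3. *The class $\mathscr H_n$ can be taught in $\log_2n+O(1)$ lessons, with $O(\varepsilon^{-1}\log^2n\cdot\log(\frac{\log n}{\varepsilon\delta}))$ examples per lesson.*

*Proof.* Take $d=3$ and $x=(t,z,1)$. Teach the test $\langle w,x\rangle<0$, the binary digits of $e(w,x)$, and the target. Since $0\le e(w,x)=O(n)$, the number of lessons is as stated.

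By Lemma 5, stars have bounded size. The colors of $M$ instances are determined by the position of $w$ relative to $O(Mn)$ planes, so there are $O((Mn)^3)$ patterns. Each lesson therefore has VC dimension $O(\log n)$. Apply Lemma 2 with $q=O(1/\varepsilon)$. ∎

By Theorems 1 and 3, the fewest lessons that teach $\mathscr H_n$ from $n^{o(1)}$ examples lies between $(\frac13-o(1))\log_2n$ and $\log_2n+O(1)$.

### 4.3. *Random Curricula*

A class is *semialgebraic* if $c(x)$ is a fixed boolean function of the signs of finitely many real polynomials in $(c,x)$. Constants in this section depend on the class.

THEOREM 4. *For every semialgebraic class and all $\varepsilon,\delta\in(0,\frac12)$, there is a random curriculum with $O(\log\frac1{\varepsilon\delta})$ lessons that has the following property. The version space learner, told the curriculum and given $O(\varepsilon^{-1}\log^2\frac1{\varepsilon\delta})$ examples per lesson, is always reliable. For every $c$ and $\mathbf P$, it is useful with probability at least $1-\delta$ over the curriculum and the examples.*

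We will hash the unbounded integer $e(w,x)$. The next lemma, which uses a barycentric spanner [2], shows that only polynomially many collisions matter.

LEMMA 6. *For every set $S$ of $M$ points in $\mathbf R^d$ there is a set $D$ of $O_d(M^{d+1})$ integers with the following property. For all $w$ and all $S'\subseteq S$, there are at most $d$ nonnull "leaders" in $S'$ such that each nonnull $x\in S'$ has a leader $x^*$ with $e(w,x)-e(w,x^*)\in D$.*

*Proof.* Among the vectors $x/\langle w,x\rangle$, for nonnull $x\in S'$, choose a basis of their span with maximum volume. The corresponding points are the leaders. In this basis, each $x/\langle w,x\rangle$ has coefficients of absolute value at most 1. Applying $w$ shows that they sum to 1. So one of them lies in $[1/d,1]$, and we let $x^*$ be its leader.

Let $\gamma$ be the coefficient of $x^*$ when $x$ itself is expanded in the unnormalized leaders. Then
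$$|\gamma|\le|\langle w,x\rangle|/|\langle w,x^*\rangle|\le d|\gamma| .$$
The number $\gamma$ depends only on $x$, $x^*$, and the set of leaders. It therefore has $O_d(M^{d+1})$ possible values, and each allows $O_d(1)$ values of $e(w,x)-e(w,x^*)$. ∎

*Proof of Theorem 4.* Replace $x$ by its vector of monomials, so that each polynomial becomes a linear form $\langle w,x\rangle$ in some fixed dimension $d$. Draw $\omega_1,\dots,\omega_R$ independently and uniformly from $[0,1]$. For each form, teach its sign and the three bits of each number $\lfloor8\{\omega_\nu e(w,x)\}\rfloor$, where braces denote the fractional part. Finally, teach the target.

*The VC dimension is bounded, uniformly in $\omega$.* Fix a form, a frequency $\omega$, and a set $S$ of $M$ instances, and take $D$ from Lemma 6. Let $\zeta_l=\lambda^{e(w,x_l^*)}$ for the $l$th leader. The labels on $S$ are determined by two pieces of data.

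The first is the position of $(w,\zeta)\in\mathbf R^{2d}$ relative to the hyperplanes $\langle w,x\rangle=0$ and $\langle w,x\rangle=\pm\lambda^j\zeta_l$, for $x\in S$ and $j\in D\cup(D+1)$. This gives all the signs. It also gives, for each nonnull $x$, some $l$ and $j\in D$ with $e(w,x)=e(w,x_l^*)+j$.

The second is the position modulo 1 of each $\omega e(w,x_l^*)$ among the numbers $i/8-\omega j$, for $0\le i<8$ and $j\in D$.

There are $M^{O(d^2)}$ possibilities in all, so the VC dimension is bounded. The same holds for the target, which is a fixed function of the signs.

*Large stars are unlikely.* Fix the target and a set $S$ of $q+1$ instances. For each form $w$ of the target, consider the $O(q^{d+3})$ integers
$$j-\bigl(e(w,x)-e(w,x')\bigr),\qquad j\in D,\quad x,x'\in S .\tag{6}$$
For a nonzero integer $\Delta$, the number $\omega_\nu\Delta$ is within $1/4$ of an integer with probability $1/2$. Call $S$ *bad* if this happens for all $\nu$ for some nonzero integer in (6). Then $S$ is bad with probability $O(q^{d+3}2^{-R})$.

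Suppose $S$ is not bad, and take a star in $S$ centered at the target. Each $c_i$ differs from the target in the sign of some form at $x_i$. Passing to a constant fraction of the star, we may assume it is always the same form. Let its vectors be $w_i$ for $c_i$ and $w$ for the target.

Fix $i$, and put $\Delta(x)=e(w_i,x)-e(w,x)$. At every other point $x$ of the star the colors agree, so each $\omega_\nu\Delta(x)$ is within $1/8$ of an integer. Apply Lemma 6 to $w_i$ and these points. For a nonnull $x$ with leader $x^*$, the integer $\Delta(x)-\Delta(x^*)$ occurs in (6). Its product with every $\omega_\nu$ is within $1/4$ of an integer, so it is zero. Thus $\Delta$ takes at most $d$ values on the nonnull points, and Lemma 5 bounds the size of the star by a constant.

Take $R=O(\log(q/\delta))$. By Markov's inequality, with probability at least $1-\delta/2$ over the frequencies, a random $S$ is bad with probability at most $1/(q+1)$. In that case $\sigma=O(1)$ in Lemma 2. Applying that lemma with $q=O(1/\varepsilon)$ and confidence parameter $\delta/2$ completes the proof. ∎

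Theorem 4 is consistent with Theorem 1. Every curriculum drawn here for halfplanes fails on some target and distribution, but a target and distribution chosen beforehand are unlikely to be among them.

## 5. SUMMARY AND CONCLUSIONS

We have shown that, among regular classes, circuits over cutoff tests are all that a fixed curriculum can teach reliably. A single twisted boundary pair defeats every finite list of subconcepts. For halfplanes at $n$ bits of precision, $\Theta(\log n)$ lessons are necessary and sufficient to keep the number of examples subpolynomial. A teacher who chooses the lessons at random, independently of the distribution, removes the dependence on precision altogether.

Two questions remain open. The first is the exact trade-off between lessons and examples, since we have no reason to think the exponent $1/3$ is optimal. The second concerns lessons whose labels are arbitrary relations among $t$ examples. In the plane $t=2$ suffices [12], and we have shown that $t=1$ does not. We expect that the least sufficient $t$ grows with the dimension, but our argument does not prove this.
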